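# Constant-Factor Optimal Human-in-the-loop Learning on Parallel Paths with Known Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about a road only by sending users there, and those users congest it. Li and Duan ask how traffic should be allocated to balance these effects, and their dynamic program for the social optimum grows exponentially with the number of paths. We study this question in a continuous-time model with divisible traffic and a constant arrival rate. Each parallel path has a known congestion law and an independent unknown delay, which user reports reveal as traffic accumulates. For affine latencies with linear carry-over congestion, we give an index policy that costs at most 8 times the Bayes optimum. For convex congestion costs of bounded slope, with optional hard capacities and the same carry-over, a second policy achieves a factor of 435. Neither constant depends on the number of paths, the priors, the report accuracy, the discount rate or the steepness of congestion. Both policies solve only single-path stopping problems, and both extend to linear path graphs. Finally, we prove that no polynomial-time policy achieves any constant factor, unless P = NP, if the congestion slopes must also be learned or if the network is a general capacitated one.

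## I. Introduction

Crowdsourcing platforms such as Waze estimate road conditions from the reports of their own users. Sending more users to an uncertain path makes the platform learn faster. It also slows those users down and leaves congestion behind for later ones. Li and Duan [1] formulate this loop as a dynamic congestion game and raise two issues. One is how to allocate users so as to minimize the long-run social cost. The other is how to make selfish users comply.

Most work in this area addresses compliance (e.g., [1]–[4]). Yet its efficiency guarantees are measured against the socially optimal policy, and little is known about how to find that policy when there are many paths. In [1] it is approximated by value iteration with exhaustive search over the joint state of all paths.

Without congestion, allocation is a multi-armed bandit (MAB) problem, and the Gittins index solves it exactly [5]–[7]. Congestion breaks two assumptions behind that theorem. Several paths must be used at once, and a path's backlog changes while it is unused.

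Constant-factor policies are known for Bayesian bandits with multiple plays and for some restless bandits [8]–[10]. They maximize rewards by rounding a relaxation in which the coupling constraint holds only on average. For travel costs that relaxation has an unbounded gap, as we show in Section III. Other results bound additive losses with many arms [11], or regret under congestion and satiation [12], [13]. Multiplicative guarantees for costs are known for search and selection among Markov chains [14], [15], where there is no congestion and no stream of users to serve during the search.

To our knowledge, no efficient policy was known to approximate the Bayes-optimal cost of routing with learning and congestion within a constant. Our contributions are as follows.

- *An index policy for affine latencies.* We show that known affine congestion, including linear carry-over, can be replaced by a charge on each path's cumulative traffic. This gives a classical bandit whose value is a lower bound on the optimum. Running its index policy on several paths at once, under rate limits, costs at most 8 times the optimum (Theorem 1).
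- *One constant for convex congestion.* For known convex congestion costs of bounded slope, with optional capacities, our reserve-and-hold policy is within a factor 435 of the optimum (Theorem 2). This covers the fluid version of the Bayesian multiple-play bandit with costs.
- *Extensions and limits.* The guarantees carry over to linear path graphs. In contrast, the problem is as hard to approximate as set cover once congestion slopes are unknown, or once the network is general and capacitated (Theorem 3).

The prices in our proofs follow Whittle's retirement argument [6] and Weber's prevailing charges [7]. The budget doubling in Section V follows the analysis of adaptive covering in [16], [17], and capping each path's contribution is in the spirit of knapsack-cover inequalities [18]. What we add is the reduction of congestion to cumulative traffic, together with two ways to execute a sequential search in parallel while serving all users.

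Our model differs from [1]. Time and traffic are continuous, arrivals are constant, and reports are triggered by traffic volume. The unknown hazard adds to latency, whereas in [1] it multiplies the backlog. Theorem 3 shows that learning a multiplier of congestion is harder. We use no separate variance cost, and we assume that users follow the platform.

Section II gives the model and Section III formulates the problem. Sections IV and V present the two policies. Section VI treats extensions and hardness, and Section VII concludes. Table I lists the main notation.

**Table I. Key notation**

| Notation | Meaning |
|---|---|
| $n_i(t)$, $U_i(t)$ | Flow and cumulative traffic on path $i$ |
| $g_i$, $\bar n_i$ | Congestion cost and capacity |
| $\ell_i(t)$ | Carry-over latency, with gain $b_i$ and decay rate $\delta_i$ |
| $\theta_i$, $\mu_i(u)$ | Unknown delay and its posterior mean after traffic $u$ |
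| $C(\pi)$, $C^*$ | Social cost of policy $\pi$ and its infimum |
| $\lambda_k$, $\tau_{i,k}$ | Price of level $k$ and the stopping point of path $i$ at that price |
| $q=1.02$ | Ratio of consecutive prices |

## II. System Model

Users travel from O to D over $M$ parallel paths. They arrive at a constant rate, and costs are discounted exponentially. We choose the units of traffic and time so that both rates equal 1.

### A. Dynamic Congestion Model

At time $t\ge0$ the platform chooses flows $n_i(t)\in[0,\bar n_i]$ with $\sum_i n_i(t)=1$. Here $\bar n_i\le1$ and $\sum_i\bar n_i\ge1$. We write $U_i(t)=\int_0^t n_i$.

Path $i$ generates three costs.

1. Each of its users suffers an unknown delay $\theta_i\ge0$.
2. Its current users together pay a congestion cost $g_i(n_i)$ per unit time. The known function $g_i$ is nonnegative and convex, has bounded slope on $[0,\bar n_i]$, and satisfies $g_i(0)=0$.
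3. Each of its users suffers the latency $\ell_i(t)$ left by earlier users, where
$$\ell_i'(t)=b_i n_i(t)-\delta_i\ell_i(t),\qquad \ell_i(0)=0,\tag{1}$$
and $b_i,\delta_i\ge0$ are known.

We call latencies *affine* if $g_i(n)=a_in^2$ with $a_i>0$ and $\bar n_i=1$ for all $i$. A user on path $i$ then pays $\theta_i+a_in_i+\ell_i$.

### B. Human-in-the-loop Learning Model

The platform's knowledge of path $i$ moves through a finite acyclic graph of information states. Each state occupies a nonempty interval $[u,u^+)$ of cumulative traffic, and the root's interval starts at 0. When the traffic reaches $u^+$, a report moves the path to a successor state whose interval starts at $u^+$. The transition probabilities are known and positive. A terminal state has $u^+=\infty$ and specifies a value of $\theta_i$.

A *trajectory* $\omega_i$ is the resulting Markov walk from the root to a terminal state, viewed as a function of traffic. Trajectories of different paths are independent. Let $\mu_i(u)$ be the mean of $\theta_i$ given the trajectory on $[0,u]$.

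For example, each group of $d$ users may produce one majority vote on whether they saw a hazard. If the platform collects up to $m$ conditionally i.i.d. votes, the state is the number of votes and the number of positive ones. There are $O(m^2)$ states, and $\theta_i$ is the expected delay given all votes. A safe path has a single state.

A function $\sigma(\omega_i)\in[0,\infty]$ is a *stopping rule* if it takes the same value on every trajectory that agrees with $\omega_i$ on $[0,\sigma(\omega_i)]$. The maximum $\vee$ and minimum $\wedge$ of two stopping rules are stopping rules. The event $\{\sigma>u\}$ depends only on the trajectory on $[0,u]$, so
$$\mathbb E[\theta_i\sigma]=\mathbb E\int_0^\sigma\mu_i(u)\,du.\tag{2}$$

## III. Problem Formulation and Benchmark Comparison

### A. Problem Formulation for the Socially Optimal Policy

**Definition 1 (Policy).** A deterministic policy assigns feasible measurable flows to each $\omega=(\omega_1,\dots,\omega_M)$, subject to one condition. If $\omega'$ agrees with $\omega$ on $[0,U_i(t)]$ for every $i$, then both receive the same flows on $[0,t]$. A randomized policy is a mixture of deterministic ones.

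The social cost of a policy is
$$C(\pi)=\mathbb E\int_0^\infty e^{-t}\sum_i\big[\theta_in_i+g_i(n_i)+\ell_in_i\big]\,dt,\tag{3}$$
and $C^*=\inf_\pi C(\pi)$. Deterministic policies suffice for this infimum.

We use two direct consequences of Definition 1. First, conditioning on the reports received by time $t$ lets us replace $\theta_i$ by $\mu_i(U_i(t))$ in (3). Second, fix the trajectories of all paths other than $i$. Let $t'$ be the first time that a continuous quantity computed from past flows and reports hits a given level. Then $U_i(t')$ is a stopping rule for path $i$.

### B. Benchmark Comparison

The myopic policy, which uses only paths of least current expected latency, has no constant guarantee. Take two paths with small slope $\varepsilon$ and no carry-over. One has delay 1. The other has delay $2/\varepsilon$ with probability $\varepsilon$ and delay 0 otherwise, revealed after traffic $\varepsilon$. Myopic routing never tries the second path and costs at least 1, while $C^*\le4\varepsilon$.

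The usual bandit relaxation also fails. Keep the slopes and report times, but let each delay be 0 or 1 with equal probability. Both delays equal 1 with probability $1/4$, so $C^*\ge1/4$. Now require $\sum_in_i(t)=1$ only in expectation. Each path can carry flow $1/2$ until its report, and afterwards flow 1 if it is good and 0 otherwise. This costs at most $2\varepsilon$. A useful lower bound must therefore account for the event that many paths fail together.

### C. From Congestion to Cumulative Traffic

Write $\langle f,h\rangle=\int_0^\infty e^{-t}f(t)h(t)\,dt$ and $\|f\|^2=\langle f,f\rangle$. Let $\beta_i=b_i/(\delta_i+\frac12)$.

**Lemma 1.** *Every flow on path $i$ satisfies*
$$\tfrac14\|U_i\|^2\le\|n_i\|^2,\qquad \tfrac{\beta_i}{4}\|U_i\|^2\le\langle n_i,\ell_i\rangle\le\beta_i\|n_i\|^2.$$

Appendix A contains the proof. The first inequality is the classical Hardy–Poincaré inequality for the exponential distribution (see, e.g., [19]). The second shows that carry-over obeys the same two bounds as an instantaneous slope $\beta_i$. The lower bounds involve only $U_i$, which stays fixed while the path is unused. This is the property that the Gittins theorem needs.

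## IV. An Index Policy for Affine Latencies

In this section latencies are affine. We first bound $C^*$ from below and then construct a policy that nearly meets the bound.

### A. A Lower Bound on the Social Optimum

Let $A_i=a_i+\beta_i$ and $H=(\sum_i1/A_i)^{-1}$. We charge the traffic unit at position $u$ on path $i$ the amount
$$w_i(u)=\mu_i(u)+\tfrac12A_iu.$$
Define prices $\lambda_k=q^kH/1000$ for $k\ge0$. Let $\tau_{i,k}$ be a stopping rule that maximizes
$$\mathbb E\int_0^\sigma e^{-u}\big(\lambda_k-w_i(u)\big)\,du.\tag{4}$$
Set $\lambda_{-1}=\tau_{i,-1}=0$ and $T_k=\sum_i\tau_{i,k}$.

One backward pass over the information graph solves (4). Within a state, $\lambda_k-w_i$ decreases, so we only compare stopping where it turns negative with continuing to the next report.

**Lemma 2.** *On every trajectory, $\tau_{i,k}$ is nondecreasing in $k$, tends to infinity, and is at most $2\lambda_k/A_i$. Moreover, $C^*\ge H/2$ and*
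$$C^*\ge\Phi:=\sum_{k\ge0}(\lambda_k-\lambda_{k-1})\,\mathbb E[e^{-T_k}].\tag{5}$$

Appendix B contains the proof. By independence, $\mathbb E[e^{-T_k}]=\prod_i\mathbb E[e^{-\tau_{i,k}}]$. Thus $\Phi$ is computed path by path, and it still captures joint failures.

### B. Policy Design and Analysis

The *index* of path $i$ at time $t$ is
$$k_i(t)=\min\{k\ge0:\tau_{i,k}>U_i(t)\}.$$
It depends only on that path's traffic and reports so far.

**Definition 2 (Rate-limited index policy).** At time $t$, let $\kappa(t)$ be the smallest $k$ such that
$$\sum_{i:\,k_i(t)\le k}\frac{3\lambda_k}{A_i}\ge1.$$
Consider the paths in lexicographic order of $(k_i(t),i)$. Give each the flow $3\lambda_{\kappa(t)}/A_i$, or the remaining demand if that is smaller.

The flows change only when an index changes. By Lemma 2, this happens finitely often in any bounded time.

**Theorem 1.** *On independent parallel paths with known affine latencies and carry-over (1), the rate-limited index policy costs at most $8C^*$. Up to time $t$ it solves (4) for $O\big(\log(2+(\mu_{\max}+(1+t)\max_iA_i)/H)\big)$ prices per path, where $\mu_{\max}$ is the largest possible delay.*

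Appendix C contains the proof. The idea is to compare with a sequential policy that serves one path at a time, in increasing order of price. Our policy sometimes starts a path ahead of its turn. It does so only when all paths ahead of it run at their rate limits, and their unfinished traffic is then at most $2/3$. So no traffic is served more than $2/3$ time units early, which costs a factor $e^{2/3}$ in discounting. The rate limits also keep congestion below three times the current price. This leads to the factor $4e^{2/3}<7.8$, and the price grid accounts for the rest.

## V. The Reserve-and-Hold Policy for Convex Congestion

Steep congestion needs a different argument. With hard capacities, the last small fraction of users may cause almost all the cost, and cheap paths cannot absorb them. Exploring a large path may also be wasteful when little demand remains.

Our second policy searches for a static allocation $v$ with $\sum_iv_i=1$. Each unit of traffic used to explore path $i$ earns that path one unit of permanent flow. While the search runs, the remaining demand goes to paths under exploration.

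### A. Policy Design

In this section let
$$G_i(u)=g_i(u)+\tfrac14\beta_iu^2,\qquad w_i(u)=\mu_i(u)+G_i'(u),$$
where $G_i'$ is the right derivative. Let $W$ be an upper bound on all $w_i$.

Let $f_0$ be the minimum of $\sum_i[\mu_i(0)n_i+G_i(n_i)]$ over feasible flow vectors. If $f_0=0$, a static flow has zero cost and we use it. Otherwise set $B_0=p^{Z}f_0/4$. Here $p$ is the smallest transition probability (1 if there is none), and $Z$ is the total number of information states.

**Definition 3 (Reserve-and-hold policy).** The platform keeps a *read position* $v_i$ for each path, initially 0. It consults the trajectory of path $i$ only on $[0,v_i]$ and stores any later reports. Phase $j=0,1,\dots$ has budget $B=B_j=2^jB_0$ and starts from the current positions $v^0$.

*Step 1: Segments.* Use prices $\lambda_k=q^kB/100$ for $0\le k\le K$, where $K$ is the first level with $\lambda_K>W$. Set $\lambda_{-1}=0$ and $\tau_{i,-1}=v_i^0$. Given the trajectory up to $\tau_{i,k-1}$, let $\tau_{i,k}$ maximize the conditional expectation of
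$$\int_{\tau_{i,k-1}}^{\sigma}\big(\lambda_k-w_i(u)\big)\,du\tag{6}$$
over stopping rules with $\tau_{i,k-1}\le\sigma\le\bar n_i$ and
$$\sum_{0\le l<k}\lambda_l(\tau_{i,l}-\tau_{i,l-1})+\lambda_k(\sigma-\tau_{i,k-1})\le B.\tag{7}$$
We call $[\tau_{i,k-1},\tau_{i,k})$ *segment* $(k,i)$.

*Step 2: Reserve.* Let $y_{i,k}$ be the supremum of $\{v_i^0\}\cup\{u<\bar n_i:G_i'(u)\le\lambda_k\}$. Estimate each endpoint optimistically by $z_{i,-1}=v_i^0$ and
$$z_{i,k}=\begin{cases}\tau_{i,k},&\text{if }\tau_{i,k}\le v_i,\\ y_{i,k},&\text{otherwise.}\end{cases}$$
Start from $n=v^0$ and visit the pairs $(k,i)$ in lexicographic order. At each pair raise $n_i$ from $z_{i,k-1}$ to $z_{i,k}$, stopping as soon as $\sum_in_i=1$. Pricing the flow added at level $k$ at $\lambda_k$ gives the total
$$D=\sum_{k=0}^K(\lambda_k-\lambda_{k-1})\Big(1-\sum_iz_{i,k-1}\Big)^+.\tag{8}$$
If the flows cannot reach a total of 1, set $D=\infty$. If $D\ge B$, start the next phase.

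*Step 3: Route and hold.* Otherwise route the flows $n$. On each path advance $v_i$ at speed $n_i$ until it equals $n_i$, and then keep it fixed. Whenever some $v_i$ reaches a new endpoint $\tau_{i,k}$, return to Step 2.

### B. Performance Analysis

Let $J$ be the last phase and $S=\sum_{j\le J}B_j$. We first bound the policy's cost by its budgets.

**Lemma 3.** *The reserve-and-hold policy is well defined, uses at most $2+\log_2(100W/B_0)$ phases, and costs at most $8\,\mathbb E[S]$.*

Appendix D contains the proof. We next compare the budgets with the optimum.

**Lemma 4.** $\mathbb E[S]\le20e\,C^*$.

Appendix E contains the proof. Reservations are optimistic, so a phase ends only if every way of serving one unit of traffic has a total price of at least $B$. Prices are nearly a lower bound on expected costs. Hence a phase is unlikely to end when another policy spends much less than $B$.

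**Theorem 2.** *On independent parallel paths with known convex congestion costs of bounded slope, optional capacities and carry-over (1), the reserve-and-hold policy costs at most $160e\,C^*\le435\,C^*$. If the data are rational and each $g_i$ is explicitly piecewise quadratic, the policy uses polynomially many arithmetic operations over the whole horizon.*

The cost bound combines Lemmas 3 and 4, and Appendix D counts the operations. Taking $g_i=b_i=0$ and $\bar n_i=1/m$ gives the fluid Bayesian bandit with $m$ simultaneous plays.

## VI. Extensions to Linear Path Graphs and Limits of Approximation

A linear path graph is a series of parallel networks. We assume that each carries the full demand, that all paths are independent, and that costs add.

We can also let hazards affect how fast congestion clears. Suppose the decay rate of path $i$ varies arbitrarily in a known interval $[\delta_i^-,\delta_i^+]\subset[0,\infty)$, while policies still observe only the reports of Section II.

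**Proposition 1.** *Theorems 1 and 2 hold with the same factors on linear path graphs. With varying decay rates, running either policy with $\delta_i=\delta_i^+$ multiplies its factor by at most $\max_i(2\delta_i^++1)/(2\delta_i^-+1)$.*

Appendix F contains the proof. Our last theorem rules out two further extensions.

**Theorem 3.** *Consider either of the following models, with explicit information graphs, numbers in binary and no carry-over:*

*(a) parallel paths with latency $\theta_i+a_in_i$, where the terminal state specifies both $\theta_i$ and $a_i$;*

*(b) an acyclic network with one origin and one destination, known link capacities, and independent link delays learned as in Section II.*

*Unless P = NP, no deterministic polynomial-time algorithm estimates $C^*$ within a constant factor. Nor does one compute the flows, up to time 1, of a policy whose cost is within a constant factor of $C^*$.*

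Appendix G contains the proof. With unknown slopes, a path can be probed cheaply at low flow and become useful only at certain time scales. Choosing which paths to probe then amounts to covering all time scales. When congestion is known, probing slowly does not reduce the delay cost of obtaining a report.

## VII. Conclusion

On independent parallel paths with known convex congestion, the social optimum of our fluid learning model can be approximated within an absolute constant using single-path stopping problems. An index policy achieves a factor of 8 for affine latencies with carry-over. Unless P = NP, constant factors are unattainable when slopes must also be learned or when the network is general and capacitated.

We have not optimized the constants. Our results do not cover atomic users with end-of-slot reports, random arrivals, or selfish deviations from the recommended flows.

## Appendix

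### A. Proof of Lemma 1

We drop the index $i$. If $f(0)=0$ and $f'$ has polynomial growth, integration by parts gives
$$\langle f',f\rangle=\tfrac12\|f\|^2.\tag{9}$$
By Cauchy–Schwarz, $\|f\|\le2\|f'\|$. Taking $f=U$ proves the first claim.

The second claim is trivial if $b=0$. Otherwise (1) and (9) give $b\langle n,\ell\rangle=(\delta+\frac12)\|\ell\|^2$, so $\langle n,\ell\rangle=\|\ell\|^2/\beta$. Cauchy–Schwarz then gives $\|\ell\|\le\beta\|n\|$, which proves the upper bound.

Integrating (1) gives $bU(t)=\ell(t)+\delta\int_0^t\ell$. Hence $b\|U\|\le(1+2\delta)\|\ell\|$, that is, $\|\ell\|\ge\beta\|U\|/2$. This proves the lower bound. ∎

### B. Proof of Lemma 2

*1) The stopping rules.* Write $\tau=\tau_{i,k-1}$ and $\sigma=\tau_{i,k}$ for $k\ge1$. Comparing $\sigma$ with $\sigma\vee\tau$, and $\tau$ with $\sigma\wedge\tau$, gives
$$\mathbb E\int_{\sigma\wedge\tau}^{\tau}e^{-u}(\lambda_k-w_i)\,du\le0\le\mathbb E\int_{\sigma\wedge\tau}^{\tau}e^{-u}(\lambda_{k-1}-w_i)\,du.$$
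Since $\lambda_k>\lambda_{k-1}$ and every trajectory has positive probability, $\sigma\ge\tau$ always.

The integrand in (4) is positive below $2(\lambda_k-\mu_{\max})/A_i$ and negative above $2\lambda_k/A_i$. Therefore
$$2(\lambda_k-\mu_{\max})/A_i\le\tau_{i,k}\le2\lambda_k/A_i.\tag{10}$$

*2) Removing congestion.* Fix a deterministic policy $\pi$. By Lemma 1, its congestion and carry-over costs total at least $\frac14\sum_iA_i\|U_i\|^2$. Since $\sum_iU_i(t)=t$, we have $\sum_iA_iU_i(t)^2\ge Ht^2$, and so $C(\pi)\ge H/2$.

By (9), $\frac14\|U_i\|^2=\frac12\langle n_i,U_i\rangle$. Hence
$$C(\pi)\ge\sum_i\mathbb E\int_0^\infty e^{-t}w_i(U_i(t))\,n_i(t)\,dt.\tag{11}$$

*3) Replacing costs by prices.* Define $\gamma_i(u)=\lambda_{k-1}$ for $u\in[\tau_{i,k-1},\tau_{i,k})$. Let $\sigma$ be any stopping rule. For $k\ge1$, the rule $\tau_{i,k-1}\vee(\sigma\wedge\tau_{i,k})$ does not beat $\tau_{i,k-1}$ at price $\lambda_{k-1}$. Thus
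$$\mathbb E\int_{\sigma\wedge\tau_{i,k-1}}^{\sigma\wedge\tau_{i,k}}e^{-u}(w_i-\lambda_{k-1})\,du\ge0.$$
This also holds for $k=0$ because $w_i\ge0$. Summing over $k$ gives
$$\mathbb E\int_0^\sigma e^{-u}w_i\,du\ge\mathbb E\int_0^\sigma e^{-u}\gamma_i\,du.\tag{12}$$

Now fix the other trajectories. For $s>0$, let $\sigma_s$ be the value of $U_i$ when the nondecreasing quantity $t-U_i(t)$ first reaches $s$, with $\sigma_s=\infty$ if it never does. This is a stopping rule. We have
$$e^{-t}=e^{-U_i(t)}\int_0^\infty e^{-s}\,\mathbf 1\{t-U_i(t)<s\}\,ds.$$
So every nonnegative $f$ satisfies
$$\int_0^\infty e^{-t}f(U_i)\,n_i\,dt=\int_0^\infty e^{-s}\int_0^{\sigma_s}e^{-u}f(u)\,du\,ds.$$
By (12), inequality (11) therefore remains true with $\gamma_i$ in place of $w_i$.

*4) Summing the prices.* Note that $\gamma_i(u)=\sum_{k\ge0}(\lambda_k-\lambda_{k-1})\mathbf 1\{u\ge\tau_{i,k}\}$. The function $\sum_in_i(t)\mathbf 1\{U_i(t)<\tau_{i,k}\}$ lies in $[0,1]$ and has integral at most $T_k$. Its discounted integral is thus at most $1-e^{-T_k}$. Hence
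$$\int_0^\infty e^{-t}\sum_in_i\,\mathbf 1\{U_i\ge\tau_{i,k}\}\,dt\ge e^{-T_k},$$
and $C(\pi)\ge\Phi$. ∎

### C. Proof of Theorem 1

Let $\Phi^+=\sum_{k\ge0}(\lambda_k-\lambda_{k-1})\mathbb E[e^{-T_{k-1}}]$. Since $\lambda_{k+1}-\lambda_k\le q(\lambda_k-\lambda_{k-1})$, Lemma 2 gives
$$\Phi^+\le\lambda_0+q\Phi\le1.022\,C^*.\tag{13}$$
By Lemma 1, it suffices to bound the discounted delay cost $\sum_i\mu_in_i$ and the discounted quantity $\sum_iA_in_i^2$.

*1) Delay cost.* Let
$$O_{i,k}=\sum_{j<i}\tau_{j,k}+\sum_{j>i}\tau_{j,k-1},$$
which is independent of path $i$. We claim that if $n_i(t)>0$ and $k_i(t)=k$, then
$$t\ge O_{i,k}+U_i(t)-\tfrac23.\tag{14}$$

Since $t=\sum_jU_j(t)$, the difference $O_{i,k}+U_i(t)-t$ has one term for each $j\ne i$. That term is $\tau_{j,k}-U_j(t)$ if $j<i$, and $\tau_{j,k-1}-U_j(t)$ if $j>i$. It is positive only if $(k_j(t),j)$ precedes $(k,i)$. Path $j$ then runs at its full limit $3\lambda_{\kappa(t)}/A_j$. Also $k\le\kappa(t)$, so by (10) the term is at most $\frac23n_j(t)$. Summing proves (14).

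Change variables from $t$ to $u=U_i(t)$, and use (14) and $\mu_i\le w_i$. The expected delay cost is at most
$$e^{2/3}\sum_{i,k}\mathbb E[e^{-O_{i,k}}]\;\mathbb E\int_{\tau_{i,k-1}}^{\tau_{i,k}}e^{-u}w_i(u)\,du.$$
The rule $\tau_{i,k}$ is at least as good as $\tau_{i,k-1}$ in (4), so replacing $w_i$ by $\lambda_k$ can only increase this bound. For fixed $k$, the intervals $O_{i,k}+[\tau_{i,k-1},\tau_{i,k})$ partition $[T_{k-1},T_k)$. The delay cost is therefore at most
$$e^{2/3}\sum_k\lambda_k\,\mathbb E[e^{-T_{k-1}}-e^{-T_k}]=e^{2/3}\Phi^+.$$

*2) Congestion cost.* The rate limits give $\sum_iA_in_i^2\le3\lambda_{\kappa(t)}$. If $\kappa(t)\ge k\ge1$, then (10) and the definition of $\kappa$ give
$$T_{k-1}-t\le\sum_{j:\,k_j(t)\le k-1}\frac{2\lambda_{k-1}}{A_j}<\frac23.$$
Thus $\int_0^\infty e^{-t}\mathbf 1\{\kappa(t)\ge k\}\,dt\le e^{2/3}e^{-T_{k-1}}$, and this also holds for $k=0$. Multiplying by $3(\lambda_k-\lambda_{k-1})$ and summing bounds the expected congestion and carry-over cost by $3e^{2/3}\Phi^+$.

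By (13), the total cost is at most $4e^{2/3}\cdot1.022\,C^*<8C^*$.

Finally, suppose $\lambda_k>\mu_{\max}+(1+t)\max_iA_i$. By (10), all indices up to time $t$ are at most $k$, and so is $\kappa$. This bounds the number of prices. ∎

### D. Proof of Lemma 3

*1) Reservations.* Fix a phase. The integrand in (6) is negative beyond $y_{i,k}$, so induction on $k$ gives $\tau_{i,k}\le y_{i,k}$. Hence
$$\tau_{i,k}\le z_{i,k}\le y_{i,k},\tag{15}$$
and $z_{i,k}$ is nondecreasing in $k$ and nonincreasing in time. It is determined by the trajectory on $[0,v_i]$. That part has been observed, because $v_i'\le n_i$ implies $v_i\le U_i$.

If $\sum_iv_i^0=1$, the policy routes $v^0$ forever. Otherwise call the pair at which Step 2 stops the *pivot*. Since the estimates only decrease, the pivot can only move later during the phase.

Let $(k,i)$ be the last pair of path $i$ that is not after the pivot. If there is none, then $n_i=v_i=v_i^0$. The position $v_i$ advances only while $v_i<n_i\le z_{i,k}$, which forces $v_i<\tau_{i,k}$. So $v_i\le\tau_{i,k}$ at all times, and no segment after the pivot has been entered.

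It follows that recomputing the flows preserves $v\le n$. If $(k,i)$ precedes the new pivot, the new flow is at least $z_{i,k}\ge\tau_{i,k}\ge v_i$. Otherwise $(k,i)$ is both the old and the new pivot. The other flows have then not increased, so $n_i$ has not decreased. In particular $\sum_iv_i\le1$ at the start of every phase.

*2) Termination and operations.* If $B>100W$, then $K=0$, $\tau_{i,0}=\bar n_i$ and $D\le B/100$. Such a phase never ends, which bounds the number of phases.

Within a phase, Step 2 is repeated at most $M(K+1)$ times. Between repetitions, at most $M$ read positions stop advancing. Each segment needs one backward pass over an information graph, with the upper limit given by (7).

For rational piecewise quadratic data, $f_0$ is the value of a rational convex quadratic program and has polynomial bit length. So $\log(W/B_0)$ is polynomial in the input length, as are the numbers of phases, levels and arithmetic operations.

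*3) Congestion cost.* By (15), flow added at pair $(k,i)$ lies where $G_i'\le\lambda_k$. Every flow routed in the phase therefore satisfies
$$\sum_iG_i(n_i)\le\sum_iG_i(v_i^0)+B.$$
Since $v\le n$, induction over phases gives $\sum_iG_i(n_i(t))\le S$ for all $t$. By Lemma 1, congestion and carry-over cost at most $4\int_0^\infty e^{-t}\sum_iG_i(n_i)\,dt\le4S$.

*4) Delay cost.* Call a segment *entered* if $v_i$ advances a positive distance in it during the phase. We claim that
$$\sum_{(k,i)\text{ entered}}\lambda_k(\tau_{i,k}-\tau_{i,k-1})\le2B.\tag{16}$$
If the phase routes no flow, the sum is empty. Otherwise consider the last reservation that it routes, which has $D<B$. When that reservation was computed, each entered segment had $\tau_{i,k-1}\le v_i$, and hence $z_{i,k-1}=\tau_{i,k-1}$. If the segment precedes the pivot, the flow added for it is at least its length, by (15). These segments contribute at most $D$. The pivot contributes at most $B$ by (7). This proves (16).

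Whether segment $(k,i)$ is entered depends only on the other paths and on path $i$ up to $\tau_{i,k-1}$. Given this information, the optimal value of (6) is nonnegative, since stopping at once is allowed. So the expected integral of $w_i$ over the segment is at most $\lambda_k$ times its expected length. Using $\mu_i\le w_i$, (16) and a sum over phases,
$$\mathbb E\sum_i\int_0^{v_i(\infty)}\mu_i(u)\,du\le2\,\mathbb E[S].$$

At almost every time, either $n_i=v_i'$ or $n_i=v_i$. Hence $\int_0^\infty e^{-t}n_i\,dt\le2v_i(\infty)$. With the other trajectories fixed, $v_i(\infty)$ is a stopping rule, because the policy reads nothing beyond it. By (2), the delay cost is at most
$$2\sum_i\mathbb E[\theta_iv_i(\infty)]\le4\,\mathbb E[S].$$
Adding the congestion cost proves the lemma. ∎

### E. Proof of Lemma 4

Run any deterministic policy $\pi$ on the same trajectories as ours, and let $U_i$ denote its traffic. Define
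$$X(t)=\sum_i\int_0^{U_i(t)}w_i(u)\,du\quad(0\le t\le1),\qquad X=X(1).$$

*1) Bounds on $\mathbb E[X]$.* Jensen's inequality gives $g_i(U_i(1))\le\int_0^1g_i(n_i)\,dt$. Since $U_i$ is nondecreasing, $U_i(1)^2\le e\|U_i\|^2$. Together with (2) and Lemma 1, these give
$$\mathbb E[X]\le e\,C(\pi).\tag{17}$$

Every nonterminal state has a successor whose posterior mean is at least its own. So with probability at least $p^Z$, no $\mu_i$ ever decreases. On that event $X\ge f_0$, because $U(1)$ is a feasible flow vector. Thus
$$B_0\le\mathbb E[X]/4.\tag{18}$$

*2) One phase.* Condition on our policy's history at the start of a phase with budget $B$. This fixes a prefix of each trajectory and leaves the paths independent. Let
$$\Gamma_i(u)=\sum_{k=0}^K\lambda_k\big(u\wedge\tau_{i,k}-u\wedge\tau_{i,k-1}\big).$$

We first show that if the phase ends, then
$$\sum_i\Gamma_i(U_i(1))\ge B.\tag{19}$$
Since $\lambda_K>W$, the rule $\tau_{i,K}$ is as large as the constraints allow. So either $\tau_{i,K}=\bar n_i$ or $\Gamma_i(\tau_{i,K})=B$. If some $U_i(1)$ exceeds $\tau_{i,K}$, the second case holds and (19) follows.

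Otherwise $\sum_iz_{i,K}\ge1$ throughout the phase, so $D$ is given by (8). By (15),
$$\sum_i\Gamma_i(U_i(1))=\sum_{k=0}^K(\lambda_k-\lambda_{k-1})\sum_i\big(U_i(1)-\tau_{i,k-1}\big)^+\ge D$$
for every reservation of the phase. The phase ends only when $D\ge B$, which proves (19).

Now stop $\pi$ at time 1 or when $X(t)$ first reaches $B$, whichever is earlier. Let $\sigma_i$ be its traffic on path $i$ at that moment. With the other trajectories fixed, $\sigma_i$ is a stopping rule.

For $k\ge1$, the rule $\tau_{i,k-1}\vee(\sigma_i\wedge\tau_{i,k})$ is feasible in (6) at level $k-1$. Indeed, $\tau_{i,k}$ satisfies (7) and $\lambda_{k-1}\le\lambda_k$. Optimality of $\tau_{i,k-1}$ gives
$$\mathbb E\int_{\sigma_i\wedge\tau_{i,k-1}}^{\sigma_i\wedge\tau_{i,k}}(w_i-\lambda_{k-1})\,du\ge0.$$
Sum this over $i$ and $k\ge1$, using $\lambda_k=q\lambda_{k-1}$. Level 0 contributes at most $\lambda_0\sum_i\sigma_i\le B/100$ to $\sum_i\Gamma_i(\sigma_i)$. Hence
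$$\mathbb E\sum_i\Gamma_i(\sigma_i)\le q\,\mathbb E[X\wedge B]+B/100.$$

If $X<B$, then $\sigma_i=U_i(1)$ for all $i$. Applying (19) and averaging over histories, we obtain
$$B_j\Pr(J>j)\le\mathbb E\Big[\mathbf 1\{J\ge j\}\Big(q(X\wedge B_j)+B_j\mathbf 1\{X\ge B_j\}+\frac{B_j}{100}\Big)\Big].\tag{20}$$

*3) All phases.* For each outcome, sum the inner expression of (20) over $j\le J$. Its last term contributes $S/100$. The other two terms contribute:

- at most $2(q+1)X$ from budgets $B_j\le X$;
- at most $3qX$ from the at most three budgets in $(X,8X)$;
- at most $qS/8$ from the remaining budgets.

The total is at most $7.1X+0.1375S$. Since $S=B_0+2\sum_{j<J}B_j$,
$$\mathbb E[S]\le B_0+14.2\,\mathbb E[X]+0.275\,\mathbb E[S].$$
The variable $S$ is bounded by Lemma 3. With (18) we get $\mathbb E[S]\le20\,\mathbb E[X]$. Now apply (17) and take the infimum over $\pi$. ∎

### F. Proof of Proposition 1

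In a linear path graph, fix the trajectories outside one subnetwork. Any policy then induces a policy for that subnetwork, whose prior is unchanged by independence. So $C^*$ is at least the sum of the subnetworks' optimal costs. Running our policy separately in each proves the first claim.

For the second claim, $\ell_i(t)$ lies between the solutions of (1) with decay rates $\delta_i^+$ and $\delta_i^-$. So the lower bound of Lemma 1 holds with $\beta_i$ computed from $\delta_i^+$, and the upper bound holds after multiplication by the stated factor. Both theorems use (1) only through these two bounds. ∎

### G. Proof of Theorem 3

Let sets $F_1,\dots,F_M$ cover $\{1,\dots,h\}$, and let $k^*$ be the size of a smallest subcover. For every $\varepsilon>0$, approximating $k^*$ within $(1-\varepsilon)\ln h$ is NP-hard [20].

In both constructions, each report is a *failure* with a small probability $p$. With probability at least $1/2$, no trajectory contains a failure. For a deterministic policy, let $Y$ be its undiscounted cost during $[0,1]$ on this outcome, evaluated at posterior means. Then $C(\pi)\ge Y/(2e)$.

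Call set $F_i$ *opened* if the path or link that represents it leaves its root by time 1 in this run. For a suitable $L$ we prove two facts:

1. $C^*\le2k^*L$.
2. Each opened set contributes $L$ to $Y$, and $Y\ge ML$ if the opened sets are not a cover.

They imply $k^*L/(2e)\le C^*\le2k^*L$. They also turn any policy of cost at most $cC^*$ into a cover of size at most $4ec\,k^*$, namely the opened sets or else all sets. Both assertions of the theorem follow.

*1) Construction for (a).* Put $L=7(h+1)$ and $R=2M^3L$. Define
$$t_j=R^{2(j-h-1)}\ \ (0\le j\le h+1),\qquad \alpha_j=1/t_{j+1}\ \ (0\le j\le h),\qquad p=\frac{t_1}{2M(h+1)}.$$
A safe path has delay 0 and slope $\alpha_0$.

Path $i$ has a main line of states: the root, stage 0, and then the stages $j\in F_i$ in increasing order. The last is terminal.

- The root has length $t_0/M$, expected delay $ML/t_0$ and expected slope $\alpha_0$. Crossing it costs $L$ in delay.
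- Stage $j$ has delay 0 and expected slope $\alpha_j$. If the next stage is $j'$, its length is $\sqrt{t_{j+1}t_{j'}}/M$.

Each report follows the main line with probability $1-p$ and otherwise leads to a terminal failure state. The delay and slope of that state are chosen to produce the stated expectations. They are nonnegative because both expectations are nonincreasing along the main line. All numbers are rational with polynomial bit length, and the total failure probability is at most $t_1/2$.

*2) Upper bound for (a).* Probe the paths of a smallest cover on a fixed schedule at piecewise constant rates. The schedule crosses the root in time $t_0$, and crosses the stage preceding $j'$ in time $t_{j'}$. Each probing rate is at most $1/M$. Each crossing has congestion cost at most $1/M^2$, so probing alone has congestion cost at most $h+1$. A chosen path with $j\in F_i$ reaches stage $j$ by time $2t_j$.

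Send the remaining flow to the safe path until $2t_1$. During $[2t_j,2t_{j+1})$, send it to a chosen path covering $j$. For $j=h$, keep it there forever. This flow alone has discounted congestion cost at most $2h+1$.

Extra traffic only moves a path to lower slopes on its main line. Since $(x+y)^2\le2x^2+2y^2$, combining the two flows at most doubles these bounds. At the first reported failure, switch permanently to the safe path, which adds at most $\alpha_0t_1/2=1/2$ in expectation. Thus
$$C^*\le k^*L+2(h+1)+2(2h+1)+\tfrac12\le2k^*L.$$

*3) Lower bound for (a).* Suppose no opened set contains $j$, and let $s=t_{j+1}/R\le1$.

If some path reaches a stage $j'\ge j$ by time $s$, then $j'\ge j+1$. That path crossed its preceding stage $l$ within time $s$. By Cauchy–Schwarz,
$$Y\ge\frac{\alpha_l\,t_{l+1}t_{j'}}{M^2s}\ge\frac{R}{M^2}\ge ML.$$

Otherwise all expected slopes are at least $\alpha_{j-1}=1/t_j$ throughout $[0,s]$. Then
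$$Y\ge\frac{s}{(M+1)t_j}=\frac{R}{M+1}\ge ML.$$

*4) Part (b).* Put $L=1$, $R=2hM$ and $p=1/(2MR)$. Join O to a node for each set by a stochastic link. Its delay is $R/p$ with probability $p$ and 0 otherwise, and it is revealed after traffic $1/R$. Opening this link costs 1.

Join each set node to its element nodes at zero cost. Join each element node to D by a zero-cost link of capacity $1/h$. Finally add a direct link from O to D with delay $R$.

Route through a smallest cover, and switch to the direct link upon a reported failure. This costs at most $k^*+MpR\le2k^*$.

If the opened sets miss an element, that element receives at most $M/R=1/(2h)$ traffic during $[0,1]$. The other elements carry at most $(h-1)/h$. So the direct link carries at least $1/(2h)$, and $Y\ge M$. ∎
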